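# Multifold cross-validation with non-identically distributed data: bias expansions of every order and a minimax correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-$m$-out cross-validation is studied as an estimator of the Kullback-Leibler risk of maximum likelihood, for independent, non-identically distributed observations and a possibly misspecified model. We assume a compact parameter space of fixed dimension, smoothness and moment conditions, and a well separated pseudo-true value. The bias is expanded to any fixed order, uniformly in $1\le m\le n-1$, with a remainder of sharp order. This extends the two main theorems of Vidoni (2015) and corrects both. The bias contains a heterogeneity term, and without further structure no estimator is uniformly asymptotically unbiased. We then construct a corrected criterion that requires $O(n)$ fits. If the true distributions are Hölder of order $s$ over a quasi-uniform design in dimension $D$, its bias is $O(n^{-2s/D})$. Under a non-degeneracy condition, no estimator has a worst-case bias of smaller order.

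**Keywords:** bias correction, cross-validation, fixed design, Kullback-Leibler risk, minimax bias, misspecification.

## 1 Introduction

Suppose that a parametric model is fitted by maximum likelihood to $n$ independent observations, and that we wish to know how well it predicts an independent repetition of the experiment. Leave-$m$-out cross-validation estimates this by fitting the model to $k=n-m$ observations, scoring the other $m$, and averaging over the splits.

For identically distributed data the bias of this procedure is well understood. Stone (1977) related the case $m=1$ to Akaike's criterion, and Burman (1989) obtained expansions and corrections for multifold schemes. Yanagihara, Tonda and Matsumoto (2006) reduced the order of the bias of the likelihood criterion, and Yanagihara and Fujisawa (2012) removed it to any fixed order. Zou, Rahnama Rad and Maleki (2026) give rates in high dimensions, again for identically distributed data.

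Regression with a fixed design lies outside that setting. Shao (1993) and Zhang (1993) treat least squares, and Rosset and Tibshirani (2020) compare the fixed-design and random-design targets. For general misspecified likelihoods the closest work is Vidoni (2015). His Theorems 3.1 and 3.2 give first-order expansions when $m$ grows like $n^\delta$ with $0<\delta<1$, and when $m$ grows and $k$ is of order $n^\gamma$ with $\gamma>1/2$. He also finds a non-vanishing bias for fixed $m$, which he concludes is negligible when $m\to\infty$ and $m=o(n)$.

Under the regularity conditions of Section 2.2, the present paper makes three contributions.

First, we give one expansion that is valid for every $m$ and to any fixed order, and so covers every $\gamma>0$. It shows that the fixed-$m$ bias persists when $m$ grows. An exact example confirms that both earlier theorems need correction.

Second, we construct a corrected criterion for non-identically distributed data. Up to a term $O(n^{-R})$, with $R$ chosen in advance, its bias is quadratic in the error of approximating the law of each observation by the laws of a few others.

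Third, we prove a lower bound for all estimators in every regular model with non-degenerate scores. The two bounds determine the minimax order of the bias over Hölder classes on quasi-uniform designs.

Several ingredients have precedents. Abadie, Imbens and Zheng (2014) use matching to estimate the conditional score variance consistently under misspecification. Bachoc, Preinerstorfer and Steinberger (2020) show that uniformly consistent variance estimation can fail for heterogeneous data. The rate $n^{-2s/D}$, and lower bounds by random perturbation at the design points, are known from difference-based variance estimation (Wang, Brown, Cai and Levine, 2008; Cai, Levine and Wang, 2009). Higher-order differentiation of an estimator, as a means of approximating cross-validation, is developed by Giordano, Jordan and Broderick (2019). The partition calculus we use is classical (McCullagh, 1987). All proofs are collected in the Appendix.

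## 2 Assumptions and preliminary results

### 2.1 Preliminaries

Let $Y_1,\dots,Y_n$ be independent, with laws $G=(G_1,\dots,G_n)$. These laws are not required to have densities. The model assigns to observation $i$ the loglikelihood $\ell_i(\omega;y)=\log f_i(y;\omega)$, where $\omega\in\Omega\subset\mathbf R^d$. We write $\ell_i$ for the random function $\ell_i(\cdot\,;Y_i)$. The laws and the loglikelihoods may depend on $n$.

The set $\Omega$ is compact and convex, with non-empty interior. For a continuous function $h$ on $\Omega$, let $T(h)$ be its lexicographically smallest maximizer. Put $\widehat\omega=T(\sum_i\ell_i)$ and $\widehat\omega_{(q)}=T(\sum_{i\notin q}\ell_i)$. The cross-validation statistic and its target are

$$
\Psi_{CV(m)}=\binom{n-1}{m-1}^{-1}\sum_{|q|=m}\ \sum_{i\in q}\ell_i(\widehat\omega_{(q)};Y_i),
\qquad
\eta=\eta(G)=\sum_{i=1}^nE\,\ell_i(\widehat\omega;Z_i),
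$$

where $Z$ is an independent copy of $Y$. Up to a term that does not involve the model, $-\eta$ is the Kullback-Leibler risk. Throughout, $k=n-m$.

### 2.2 Basic assumptions

Fix an integer $R\ge1$, the order of the expansions, and let $N=\max\{2R+6,d+1\}$. Write

$$
\|h\|_r=\max_{|\alpha|\le r}\sup_\Omega|\partial^\alpha h|,\qquad \|h\|=\|h\|_{N-1},\qquad M_i(y)=1+\|\ell_i(\cdot\,;y)\|_N,
$$

and let $L(\omega)=n^{-1}\sum_iE\,\ell_i(\omega;Y_i)$. For constants $K\ge1$ and $\kappa>0$ we assume the following.

**(A1)** Each $\ell_i(\omega;y)$ is measurable in $y$ and of class $C^N$ in $\omega$, and $n^{-1}\sum_iE\,M_i(Y_i)^N\le K$.

**(A2)** For some $\omega^*$, the ball of radius $\kappa$ about $\omega^*$ lies in $\Omega$, and $L(\omega)\le L(\omega^*)-\kappa|\omega-\omega^*|^2$ on $\Omega$.

Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ depend only on $R,\Omega,K,\kappa$.

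Let $J=-\nabla^2L(\omega^*)$, whose eigenvalues lie in $[2\kappa,C]$. Put $\dot\ell_i(y)=\nabla\ell_i(\omega^*;y)$ and $\mu_i=E\,\dot\ell_i(Y_i)$, so that $\sum_i\mu_i=0$. Define

$$
v=\frac1n\sum_{i=1}^n\operatorname{tr}\big[J^{-1}\operatorname{var}\{\dot\ell_i(Y_i)\}\big],
\qquad
b=\frac1n\sum_{i=1}^n\mu_i^TJ^{-1}\mu_i .
$$

The heterogeneity term $b\ge0$ vanishes if the model is correct, or if the random functions $\ell_i$ are identically distributed.

### 2.3 Expansions for maximum likelihood estimators

The first result controls the loglikelihood of a random training set.

**Proposition 2.1** *Assume (A1). Let $S$ be a uniformly random subset of $\{1,\dots,n\}$ of size $k\in\{1,\dots,n\}$, independent of $Y$. Then $H_k=k^{-1}\sum_{i\in S}\ell_i-L$ satisfies $E\|H_k\|^N\le Ck^{-N/2}$.*

The second result is deterministic. For $\phi,h,g\in C^{N-1}(\Omega)$ put

$$
\Phi(\phi,h)=\phi\{T(L+h)\},\qquad \Delta_g\Phi(\phi,h)=\Phi(\phi,h+g)-\Phi(\phi,h).
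$$

**Proposition 2.2** *Assume (A1) and (A2), and let $1\le u\le N-2$.*

*(a) There is a constant $\rho>0$ such that $L+h$ satisfies (A2), with $\kappa/2$ in place of $\kappa$, whenever $\|h\|\le\rho$.*

*(b) For $0\le j\le N-2$, the $j$-th Taylor coefficient $Q_j(\phi,h)$ of $t\mapsto\Phi(\phi,th)$ at $0$ is a linear combination of products $\partial^{\alpha_0}\phi(\omega^*)\prod_{a=1}^j\partial^{\alpha_a}h(\omega^*)$ with all $|\alpha_a|\le j$. Its coefficients are universal polynomials in the entries of $J^{-1}$ and the derivatives of $L$ at $\omega^*$. With gradients taken at $\omega^*$,*

$$
Q_0(\phi,h)=\phi(\omega^*),\quad Q_1(\phi,h)=\nabla\phi^TJ^{-1}\nabla h,\quad Q_2(L,h)=-\tfrac12\nabla h^TJ^{-1}\nabla h. \tag{2.1}
$$

*For all $\phi$ and $h$,*

$$
\Big|\Phi(\phi,h)-\sum_{j<u}Q_j(\phi,h)\Big|\le C\|\phi\|\,\|h\|^u. \tag{2.2}
$$

*(c) For all $\phi,h,h_1,\dots,h_u$ and every $p\in\{1,\dots,N\}$,*

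$$
|\Delta_{h_1}\cdots\Delta_{h_u}\Phi(\phi,h)|\le C\|\phi\|\Big(\prod_{j=1}^u\|h_j\|+\|h\|^{2p}+\sum_{j=1}^u\|h_j\|^p\Big). \tag{2.3}
$$

The bounds (2.2) and (2.3) hold for perturbations of any size, so we may take expectations in them directly.

## 3 Asymptotic bias of cross-validation criteria and its correction

### 3.1 Simple and multifold cross-validation

**Theorem 3.1** *Assume (A1) and (A2). There are coefficients $c_{jl}$ and $e_j$, bounded by $C$ and not depending on $m$, such that for all $n\ge2$ and $1\le m\le n-1$,*

$$
E\,\Psi_{CV(m)}=nL(\omega^*)+n\sum_{\substack{j,l\ge0\\1\le j+l\le R}}\frac{c_{jl}}{k^jn^l}+O\Big(\frac n{k^{R+1}}\Big), \tag{3.1}
$$

$$
\eta=nL(\omega^*)+n\sum_{j=1}^R\frac{e_j}{n^j}+O(n^{-R}). \tag{3.2}
$$

*The coefficients are universal polynomials in the entries of $J^{-1}$ and in averages over $i$ of products of moments of the derivatives of $\ell_i$ at $\omega^*$. The first ones are $c_{10}=-(v+b)/2$, $c_{01}=-b/2$ and $e_1=-v/2$. In particular,*

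$$
E\,\Psi_{CV(m)}-\eta=-b-\frac{m}{2(n-m)}(v+b)+O\Big(\frac n{(n-m)^2}\Big). \tag{3.3}
$$

Formula (A.2) in the Appendix generates the coefficients. If $k$ is of order $n^\gamma$, the remainder in (3.1) tends to zero as soon as $R+1>1/\gamma$. Section 5.1 shows that its order cannot be improved for any $R$. By (3.3), the bias is $-b+o(1)$ whenever $m=o(n)$, whether or not $m$ is bounded.

Condition (A1) involves only average moments. We can therefore apply the theorem to the point masses $G_i=\delta_{Y_i}$, and obtain an expansion of the statistic itself. Let $\widehat c_{jl}$ be the resulting coefficients, which require only the fit $\widehat\omega$. Let

$$
\widehat t=\sum_i\nabla\ell_i(\widehat\omega)^T\Big\{-\sum_j\nabla^2\ell_j(\widehat\omega)\Big\}^{-1}\nabla\ell_i(\widehat\omega)
$$

be Takeuchi's penalty. Set these quantities to zero if the matrix in braces is singular.

**Corollary 3.1** *Under (A1) and (A2), as $n\to\infty$,*

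$$
\max_{1\le m<n}\frac{k^{R+1}}n\Big|\Psi_{CV(m)}-\sum_i\ell_i(\widehat\omega)-n\sum_{1\le j+l\le R}\frac{\widehat c_{jl}}{k^jn^l}\Big|=O_p(1).
$$

*In particular, simultaneously for all $m$,*

$$
\Psi_{CV(m)}=\sum_i\ell_i(\widehat\omega)-\frac12\Big(1+\frac nk\Big)\widehat t+O_p(n/k^2).
$$

The factor $(1+n/k)/2$ appears in Zhang (1993) for linear models. It also appears in equation (3.10) of Vidoni (2015), stated with a population penalty for identically distributed data and $\gamma>2/3$.

### 3.2 A corrected cross-validation criterion

For the rest of Section 3 we add one condition.

**(A3)** The observations share a sample space, on which there is a measurable function $M\ge\max_iM_i$ with $\max_iE\,M(Y_i)^N\le K$.

For a signed measure $\nu$, let $\|\nu\|_M=\int M\,d|\nu|$.

**Definition 3.1** *A neighbour scheme assigns to each $i$ a family of $2R$ pairwise disjoint sets $A_{ir},A'_{ir}\subset\{1,\dots,n\}\setminus\{i\}$, $r=1,\dots,R$, and real weights $w_{ij}$ on their union $A_i$. The sets and weights are non-random. For a constant $K_1$, we require that $|A_i|\le K_1$, that $|w_{ij}|\le K_1$, and that each $j$ belongs to at most $K_1$ of the sets $A_i$. The error $\varepsilon_n$ of the scheme is given by*

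$$
\varepsilon_n^2=\frac1n\sum_{i=1}^n\max_r\|G_i-G_{ir}\|_M\|G_i-G'_{ir}\|_M,
$$

*where $G_{ir}=\sum_{j\in A_{ir}}w_{ij}G_j$ and $G'_{ir}=\sum_{j\in A'_{ir}}w_{ij}G_j$.*

For $U\subseteq\{1,\dots,R\}$, let $q(i,U)=\{i\}\cup\bigcup_{r\in U}(A_{ir}\cup A'_{ir})$ and

$$
F_{iU}(y,z)=\ell_i\Big[T\Big\{\ell_i(\cdot\,;y)+\sum_{j\notin q(i,U)}\ell_j\Big\};z\Big]-\ell_i\big(\widehat\omega_{(q(i,U))};z\big).
$$

This is the gain in predicting $z$ at site $i$ when the value $y$ at that site joins the training set. For $U\neq\emptyset$ and $r=\min U$, put

$$
\widehat F_{iU}=\sum_{j\in A_{ir}}w_{ij}F_{iU}(Y_j,Y_i)+\sum_{l\in A'_{ir}}w_{il}F_{iU}(Y_i,Y_l)-\sum_{j\in A_{ir}}\sum_{l\in A'_{ir}}w_{ij}w_{il}F_{iU}(Y_j,Y_l).
$$

The corrected criterion is

$$
\Psi^\dagger=\Psi_{CV(1)}+\sum_{i=1}^n\sum_{U\ne\emptyset}(-1)^{|U|+1}\widehat F_{iU}. \tag{3.4}
$$

It needs $O(n)$ fits and no analytic bias calculation. The target involves two independent draws from $G_i$, whereas only one is observed. In $\widehat F_{iU}$ the neighbours replace the missing draw in such a way that the approximation errors multiply. The neighbours must be deleted from the training set for this purpose, and the alternating sum cancels the effect of the deletion, as in a higher-order jackknife.

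**Theorem 3.2** *Under (A1)–(A3), for every neighbour scheme and with $C$ depending also on $K_1$,*

$$
|E\,\Psi^\dagger-\eta|\le C(\varepsilon_n^2+n^{-R}),\qquad \operatorname{var}\{\Psi^\dagger-\Psi_{CV(1)}\}\le C/n .
$$

Thus the correction changes the standard deviation by $O(n^{-1/2})$.

Suppose, for example, that the data fall into known groups of size at least $2R+1$, with a common law within each group. Take as the sets of $i$ the next $2R$ members of its group in cyclic order, one per set, with unit weights. Then $\varepsilon_n=0$ and the bias is $O(n^{-R})$. Correction to arbitrary order, obtained by Yanagihara and Fujisawa (2012) for a single population, is therefore possible with a number of populations proportional to $n$.

### 3.3 Minimax bias

The quadratic error term cannot be avoided.

**Theorem 3.3** *Let $G$ satisfy (A1)–(A3) and $v\ge v_0>0$. There are $c>0$ and $n_0$, depending only on $R,\Omega,K,\kappa,v_0$, such that for $n\ge n_0$, $0<\varepsilon\le1$ and every statistic $\Psi$ integrable under $G$,*

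$$
\sup_{G'}|E_{G'}\Psi-\eta(G')|\ge c\,\varepsilon^2 .
$$

*The supremum is over independent observations with laws $G_i'\ll G_i$ such that $|dG'_i/dG_i-1|\le\varepsilon$ for all $i$.*

For a small fixed $\varepsilon$, Proposition 2.2(a) shows that all these $G'$ satisfy (A1)–(A3) with constants $2K$ and $\kappa/2$. Regularity alone therefore admits no uniformly asymptotically unbiased estimator.

We now add structure. Attach the observations to known points $x_1,\dots,x_n\in[0,1]^D$, and put $\lambda=n^{-1/D}$. The design is *quasi-uniform*, with constant $K_0$, if its points are at least $\lambda/K_0$ apart and every point of the cube is within $K_0\lambda$ of one of them.

Consider maps from the cube into the Banach space of signed measures with norm $\|\cdot\|_M$. For $s>0$, let $s_0=\lceil s\rceil-1$. The $s$-Hölder norm of such a map is the sum of the supremum norms of its derivatives up to order $s_0$ and the $(s-s_0)$-Hölder seminorms of its derivatives of order $s_0$.

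Given the model and $M$, let $\mathcal G_n(s,\Lambda,K,\kappa)$ be the set of $G$ that satisfy (A1)–(A3) and have the form $G_i=P_{x_i}$, where $x\mapsto P_x$ is a probability-valued map of $s$-Hölder norm at most $\Lambda$. The candidate model need not depend smoothly on $x_i$.

**Theorem 3.4** *Let the design be quasi-uniform, let $s>0$, and let $R\ge2s/D$. Write $\mathcal G_n=\mathcal G_n(s,\Lambda,K,\kappa)$. Suppose that $\mathcal G_n(s,\Lambda/2,K/2,2\kappa)$ contains some $G$ with $v\ge v_0>0$. For $n\ge n_0$ there is a neighbour scheme, depending only on the design, $s$ and $R$, such that*

$$
c\,n^{-2s/D}\le\inf_\Psi\sup_{G\in\mathcal G_n}|E_G\Psi-\eta(G)|\le\sup_{G\in\mathcal G_n}|E_G\Psi^\dagger-\eta(G)|\le C\,n^{-2s/D}.
$$

*The infimum is over all statistics integrable on $\mathcal G_n$. The positive constants $c,C,n_0$ depend only on $R,\Omega,K,\kappa,s,D,\Lambda,K_0,v_0$. The upper bound does not need the assumption involving $v_0$. It also holds, for the same scheme, with $s$ replaced by any $s'\in(0,s]$ and $C$ depending on $s'$.*

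## 4 Comments

Theorem 3.1 also gives the mean of cross-validation over a uniformly random partition into folds of size $m$, because each fold is then a uniformly random subset. By (3.3), an affine combination of the statistics $\Psi_{CV(m)}$, with bounded $m$ and bounded coefficients, still has bias $-b+O(n^{-1})$. Such extrapolation in $m$ cannot replace (3.4).

Some restriction on the estimator is necessary for expectations to exist. For non-degenerate Bernoulli data and $\Omega=[0,1]$, one has $E\,\Psi_{CV(m)}=-\infty$ for all $n$ and $m$. Compactness can nevertheless be relaxed. Let $\widetilde\omega_{(q)}$ be another estimator, such as the unrestricted maximum likelihood estimator, and draw $q$ and $i\in q$ uniformly. Suppose that

$$
P\{\widetilde\omega_{(q)}\ne\widehat\omega_{(q)}\}=O(k^{-2R-2}),\qquad E\,\ell_i(\widetilde\omega_{(q)};Y_i)^2=O(1). \tag{4.1}
$$

Then (3.1) holds for $\widetilde\omega_{(q)}$ as well, by the Cauchy-Schwarz inequality.

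The dimension $d$ is fixed throughout. The optimality in Theorem 3.4 concerns the order of the bias. We make no optimality claim for mean squared error or for model selection.

## 5 Applications

### 5.1 Two exact calculations

Fit the model $N(\omega,1)$ by the sample mean to data $Y_i\sim N((-1)^i\theta,1)$, with $n$ even. Then $\omega^*=0$, $v=1$, $b=\theta^2$ and $\mu_i=(-1)^i\theta$. Distinct random indices $i,j$ have $E\mu_i\mu_j=-b/(n-1)$, so the mean squared validation error is $(1+1/k)\{1+nb/(n-1)\}$. Hence, exactly,

$$
E\,\Psi_{CV(m)}-nL(\omega^*)=-\frac n{2k}-\frac{nb}{n-1}\Big(1+\frac m{2k}\Big), \tag{5.1}
$$

in agreement with (3.1).

The average of $(\sum_{i\in q}\mu_i)^2$ over $q$ is $mkb/(n-1)$. Theorems 3.1 and 3.2 of Vidoni (2015) therefore give, for the left side of (5.1),

$$
\frac12-\Big(1+\frac m{2n}\Big)\Big(1+\frac{kb}{n-1}\Big)+O(n^{-1})
\quad\text{and}\quad
-\frac n{2k}-\frac{nb}{n-1}\,\frac m{2k}+O(n^{1-2\gamma}),
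$$

respectively. The explicit part of the first expression exceeds (5.1) by

$$
\frac{m^2}{2nk}+\frac{bm}{n-1}\Big(1+\frac n{2k}-\frac k{2n}\Big).
$$

This is not $O(n^{-1})$ if $b>0$ and $m\to\infty$, or if $m/\sqrt n\to\infty$. The explicit part of the second exceeds (5.1) by $nb/(n-1)$, which does not tend to zero when $b>0$. That term is lost when the mean validation score is treated as zero. In fact it equals $-\sum_{i\notin q}\mu_i$, and so is opposite to the mean training score.

For sharpness, fit the exponential model with mean $\omega\in[1/2,2]$ to standard exponential data. The unrestricted sample mean satisfies (4.1) for $k\ge3$, and for that estimator

$$
\frac1nE\,\Psi_{CV(m)}=\log k-\frac{\Gamma'(k)}{\Gamma(k)}-\frac k{k-1}\sim-1-\frac1{2k}-\sum_{j\ge2}\Big(1-\frac{B_j}j\Big)k^{-j}.
$$

Here the $B_j$ are the Bernoulli numbers, which for $j\ge2$ are either zero or non-integer. No coefficient vanishes, so no polynomial of degree $R$ in $1/k$ has error $o(k^{-R-1})$. The remainder in (3.1) is thus of sharp order for every $R$.

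### 5.2 Normal regression models

Fit the model $N(z_i^T\beta,\sigma^2)$, with $\beta\in\mathbf R^{d-1}$, to data $Y_i\sim N(\theta_i,\sigma_0^2)$ with $\sigma_0>0$. Assume that the $z_i$ and $\theta_i$ are bounded, and that the eigenvalues of $\Sigma=n^{-1}\sum_iz_iz_i^T$ are bounded away from zero.

Let $\beta^*$ be the least squares coefficient of $(\theta_i)$ on $(z_i)$. Put $r_i=\theta_i-z_i^T\beta^*$, $\bar r_2=n^{-1}\sum_ir_i^2$ and $\sigma_*^2=\sigma_0^2+\bar r_2$. Suppose that $\Omega\subset\{\sigma^2>0\}$ contains a ball of fixed radius about $\omega^*=(\beta^*,\sigma_*^2)$. Conditions (A1) and (A3) hold with $M(y)=C(1+y^2)$, and (A2) follows from

$$
L(\omega^*)-L(\omega)=\frac12\Big(\frac{\sigma_*^2}{\sigma^2}-1-\log\frac{\sigma_*^2}{\sigma^2}\Big)+\frac{(\beta-\beta^*)^T\Sigma(\beta-\beta^*)}{2\sigma^2}.
$$

The matrix $J$ is block diagonal, with blocks $\Sigma/\sigma_*^2$ and $1/(2\sigma_*^4)$. The vector $\mu_i$ has components $r_iz_i/\sigma_*^2$ and $(r_i^2-\bar r_2)/(2\sigma_*^4)$. Thus (3.3) holds with

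$$
v=\frac{(d-1)\sigma_0^2}{\sigma_*^2}+\frac{\sigma_0^4+2\sigma_0^2\bar r_2}{\sigma_*^4},
\qquad
b=\frac1n\sum_{i=1}^n\Big\{\frac{r_i^2\,z_i^T\Sigma^{-1}z_i}{\sigma_*^2}+\frac{(r_i^2-\bar r_2)^2}{2\sigma_*^4}\Big\}.
$$

The map $\theta\mapsto N(\theta,\sigma_0^2)$ is infinitely differentiable in the norm $\|\cdot\|_M$. Consequently, if $\theta_i=\theta(i/n)$ for an $s$-Hölder function $\theta(\cdot)$ and $R\ge2s$, the corrected criterion has bias $O(n^{-2s})$. Simple cross-validation has bias $-b+O(n^{-1})$.

## A Appendix

**Proof of Proposition 2.1.** Fix $\omega$ and $|\alpha|\le N$. Let $X_i=\partial^\alpha(\ell_i-L)(\omega)$ and $a_i=EX_i$. Then $\sum_ia_i=0$ and $n^{-1}\sum_iE|X_i|^N\le C$.

For independent centred variables, the Marcinkiewicz-Zygmund and Jensen inequalities give

$$
E\Big|\sum_{j=1}^kW_j\Big|^N\le Ck^{N/2-1}\sum_{j=1}^kE|W_j|^N .
$$

Applying this conditionally on $S$, and then averaging, yields $E|\sum_{i\in S}(X_i-a_i)|^N\le Ck^{N/2}$.

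By Hoeffding (1963, Theorem 4), the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. The same inequality therefore gives $E|\sum_{i\in S}a_i|^N\le Ck^{N/2}$. Hence $E|\partial^\alpha H_k(\omega)|^N\le Ck^{-N/2}$.

Since $N>d$ and $\Omega$ is a convex body, Morrey's inequality gives

$$
\|H_k\|_{N-1}^N\le C\sum_{|\alpha|\le N}\int_\Omega|\partial^\alpha H_k(\omega)|^N\,d\omega .
$$

Taking expectations finishes the proof. □

**Proof of Proposition 2.2.** (a) Since $\|L\|_N\le K$, there is a constant $r_0\in(0,\kappa]$ such that $-\nabla^2L\succeq\frac32\kappa I$ on the ball $\mathcal B$ of radius $r_0$ about $\omega^*$. Any maximizer $\omega_h$ of $L+h$ satisfies

$$
\kappa|\omega_h-\omega^*|^2\le h(\omega_h)-h(\omega^*)\le\sqrt d\,\|h\|\,|\omega_h-\omega^*|.
$$

For small $\rho$ and $\|h\|\le\rho$, we thus have $|\omega_h-\omega^*|\le r_0/10$, and $-\nabla^2(L+h)\succeq\kappa I$ on $\mathcal B$. So $\omega_h$ is a stationary point, the ball of radius $\kappa/2$ about it lies in $\Omega$, and the required inequality holds on $\mathcal B$. Outside $\mathcal B$, if $\rho\le\kappa r_0^2/8$,

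$$
(L+h)(\omega_h)-(L+h)(\omega)\ge\kappa|\omega-\omega^*|^2-2\rho\ge\tfrac34\kappa|\omega-\omega^*|^2\ge\tfrac12\kappa|\omega-\omega_h|^2 .
$$

(b) Let $g_t=h+\sum_{j=1}^ut_jh_j$. On the open set where $\|g_t\|<\rho$, the point $\omega_t=T(L+g_t)$ is the unique root in $\mathcal B$ of $\nabla(L+g_t)=0$. By the implicit function theorem it is of class $C^{N-2}$ in $t$, and

$$
\partial_{t_j}\omega_t=J_t^{-1}\nabla h_j(\omega_t),\qquad J_t=-\nabla^2(L+g_t)(\omega_t)\succeq\kappa I .
$$

By induction, $\partial_{t_1}\cdots\partial_{t_u}\phi(\omega_t)$ is linear in each of $\phi,h_1,\dots,h_u$, through their derivatives of order at most $u$ at $\omega_t$. Its coefficients are universal polynomials in $J_t^{-1}$ and the derivatives of $L+g_t$ of order at most $u+1$. Hence

$$
|\partial_{t_1}\cdots\partial_{t_u}\Phi(\phi,g_t)|\le C\|\phi\|\prod_{j=1}^u\|h_j\|. \tag{A.1}
$$

Taking base point $0$ and equal directions gives the stated form of $Q_j$. It also gives (2.1), since $\nabla L(\omega^*)=0$.

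If $\|h\|<\rho$, then (2.2) follows from Taylor's theorem and (A.1). If $\|h\|\ge\rho$, each term on the left of (2.2) is separately at most $C\|\phi\|\|h\|^u$.

(c) If $\|h\|+\sum_j\|h_j\|<\rho$, integrate (A.1) over $[0,1]^u$. Otherwise one of these $u+1$ norms is at least $\rho/(u+1)$. The bracket in (2.3) is then bounded below by a positive constant, while the left side is at most $2^u\|\phi\|$. □

**Proof of Theorem 3.1.** The coefficients constructed below are bounded, so the result is trivial for bounded $n$. Assume $n\ge4R+4$.

*Reduction to moments.* Draw distinct indices $\pi_0,\dots,\pi_k$ uniformly at random, independently of $Y$, and let $S=\{\pi_1,\dots,\pi_k\}$. There are $n\binom{n-1}{m-1}$ pairs $(q,i)$ with $i\in q$, so

$$
n^{-1}E\,\Psi_{CV(m)}=E\,\Phi(\ell_{\pi_0},H_k).
$$

Hölder's inequality and Proposition 2.1 give $E(\|\ell_{\pi_0}\|\|H_k\|^{2R+2})\le Ck^{-R-1}$. By (2.2),

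$$
n^{-1}E\,\Psi_{CV(m)}=\sum_{u=0}^{2R+1}E\,Q_u(\ell_{\pi_0},H_k)+O(k^{-R-1}).
$$

The $u$-th summand is a linear combination, with bounded coefficients not depending on $k$, of moments

$$
I=E\Big\{X^{(0)}_{\pi_0}\prod_{a=1}^u\frac1k\sum_{j=1}^kX^{(a)}_{\pi_j}\Big\}.
$$

Here $X_i^{(0)}=\partial^{\alpha_0}\ell_i(\omega^*)$ and, for $a\ge1$, $X_i^{(a)}=\partial^{\alpha_a}(\ell_i-L)(\omega^*)$. Note that $\sum_iEX_i^{(a)}=0$ for $a\ge1$.

*Exact evaluation.* Expand the product, and group the terms by the partition $\sigma$ of $\{1,\dots,u\}$ that records which of the indices $j$ coincide. Let $\sigma^+$ be $\sigma$ with the block $\{0\}$ added. For $B\in\sigma^+$, put $\varphi_B(i)=E\prod_{a\in B}X_i^{(a)}$. Writing $(k)_r$ for the falling factorial, independence gives

$$
I=\sum_\sigma\frac{(k)_{|\sigma|}}{k^u\,(n)_{|\sigma|+1}}\sum_{(i_B)\text{ distinct}}\ \prod_{B\in\sigma^+}\varphi_B(i_B).
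$$

Möbius inversion on the partition lattice turns this into

$$
I=\sum_\sigma\sum_\tau W_{\sigma\tau}\prod_{\mathcal C\in\tau}\Big\{(-1)^{|\mathcal C|-1}(|\mathcal C|-1)!\ \frac1n\sum_{i=1}^n\prod_{B\in\mathcal C}\varphi_B(i)\Big\}. \tag{A.2}
$$

Here $\tau$ runs over the partitions of the set of blocks of $\sigma^+$ into classes $\mathcal C$, and

$$
W_{\sigma\tau}=k^{-(u-|\sigma|)}\,n^{-(|\sigma|+1-|\tau|)}\prod_{j=0}^{|\sigma|-1}\Big(1-\frac jk\Big)\prod_{j=0}^{|\sigma|}\Big(1-\frac jn\Big)^{-1}.
$$

By Jensen's inequality, $|\prod_{B\in\mathcal C}\varphi_B(i)|\le C\,E M_i(Y_i)^N$. So the factors in braces are bounded, and they do not depend on $k$.

*Counting orders.* A term of (A.2) vanishes if some class consists only of a block $\{a\}$ with $a\ge1$. In every other term, each class not containing $\{0\}$ covers at least two elements of $\{1,\dots,u\}$, so $2(|\tau|-1)\le u$. As a power series in $1/k$ and $1/n$, the weight $W_{\sigma\tau}$ then starts at total degree

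$$
u+1-|\tau|\ge u/2 .
$$

Truncating each series after total degree $R$ costs $O(k^{-R-1})$, because $1/n\le1/k\le1$ and $j/n\le1/2$. This proves (3.1). Only $u\le2(j+l)$ contributes to $c_{jl}$, so the coefficients do not depend on $R$.

*The first coefficients.* The term $u=0$ is $L(\omega^*)$. By (2.1), degree one receives three contributions.

- For $u=1$, the blocks $\{0\}$ and $\{1\}$ form one class. This gives $-b/n$.
- For $u=2$, the block $\{0\}$ must be alone in its class, which replaces $\ell_{\pi_0}$ by $L$. The partition $\sigma=\{\{1,2\}\}$ gives $-(v+b)/(2k)$.
- For $u=2$ and $\sigma=\{\{1\},\{2\}\}$, these two blocks form one class. This gives $b/(2n)$.

Hence $c_{10}=-(v+b)/2$ and $c_{01}=-b/2$.

*The target.* We have $\eta/n=E\,\Phi(L,H_n)$. Repeat the argument with $k=n$, with $L$ in place of $\ell_{\pi_0}$, and without the block $\{0\}$. The weights become $n^{|\tau|-u}$, and non-zero terms have $2|\tau|\le u$. This gives (3.2), with $e_1=-(v+b)/2+b/2=-v/2$. Subtracting (3.2) from (3.1) gives (3.3). □

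**Proof of Corollary 3.1.** Fix $\delta\in(0,1)$. By Markov's inequality and Proposition 2.1, the event

$$
n^{-1}\sum_iM_i(Y_i)^N\le K/\delta,\qquad\|H_n\|\le\rho
$$

has probability at least $1-\delta-Cn^{-N/2}$. On this event the point masses $\delta_{Y_i}$ satisfy (A1) with constant $K/\delta$. By Proposition 2.2(a), they satisfy (A2) with constant $\kappa/2$.

For these laws the pseudo-true value is $\widehat\omega$, $v=0$, $b=\widehat t$, and the mean of $\Psi_{CV(m)}$ is its observed value. Theorem 3.1 now gives the bound for all $m$, with a constant depending on $\delta$ but not on the data. □

**Proof of Theorem 3.2.** Put $h_{iU}=n^{-1}\sum_{j\notin q(i,U)}\ell_j-L$. This differs from $H_n$ by a bounded number of terms $\ell_j/n$. Proposition 2.1 and (A3) therefore give

$$
E\|h_{iU}\|^N\le Cn^{-N/2}. \tag{A.3}
$$

Since $T$ is invariant under positive scaling,

$$
F_{iU}(y,z)=\Delta_{\ell_i(\cdot;y)/n}\,\Phi\{\ell_i(\cdot\,;z),h_{iU}\}.
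$$

So (2.3), with $u=p=1$, yields

$$
|F_{iU}(y,z)|\le CM(z)\{M(y)/n+\|h_{iU}\|^2\}. \tag{A.4}
$$

For signed measures $\nu,\nu'$, define $\mathcal F_{iU}(\nu,\nu')=\iint E F_{iU}(y,z)\,d\nu(y)\,d\nu'(z)$. By (A.3) and (A.4),

$$
|\mathcal F_{iU}(\nu,\nu')|\le Cn^{-1}\|\nu\|_M\|\nu'\|_M. \tag{A.5}
$$

*Bias.* Independence gives the exact identity

$$
\eta-E\,\Psi_{CV(1)}=\sum_i\mathcal F_{i\emptyset}(G_i,G_i).
$$

Let $U\ne\emptyset$ and $r=\min U$. Each term of $\widehat F_{iU}$ has as arguments two distinct observations indexed by $q(i,U)$. These are independent of each other and of the function $F_{iU}$. Hence

$$
\begin{aligned}
E\widehat F_{iU}&=\mathcal F_{iU}(G_{ir},G_i)+\mathcal F_{iU}(G_i,G'_{ir})-\mathcal F_{iU}(G_{ir},G'_{ir})\\
&=\mathcal F_{iU}(G_i,G_i)-\mathcal F_{iU}(G_i-G_{ir},G_i-G'_{ir}).
\end{aligned}
$$

With (A.5), this gives

$$
E\,\Psi^\dagger-\eta=-\sum_i\sum_{U\subseteq\{1,\dots,R\}}(-1)^{|U|}\mathcal F_{iU}(G_i,G_i)+O(\varepsilon_n^2).
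$$

The sum $\sum_U(-1)^{|U|}F_{iU}(y,z)$ is a mixed difference of $\Phi\{\ell_i(\cdot\,;z),\cdot\}$ of order $R+1$. Its base point is $h_{i,\{1,\dots,R\}}$, and its directions are

$$
\ell_i(\cdot\,;y)/n\qquad\text{and}\qquad n^{-1}\sum_{j\in A_{ir}\cup A'_{ir}}\ell_j,\quad r=1,\dots,R.
$$

Apply (2.3) with $u=p=R+1$, take expectations, and integrate $y$ and $z$ against $G_i$. By (A3) and (A.3) the result is $O(n^{-R-1})$. Summing over $i$ proves the bias bound.

*Variance.* Let $X=\Psi^\dagger-\Psi_{CV(1)}$, and let $X^{[j]}$ be its value when $Y_j$ is replaced by an independent copy $Y'_j$. For each $i$, $X$ contains a bounded number of terms $F_{iU}(Y_a,Y_{a'})$, with bounded coefficients. Each term has $L^2$ norm $O(n^{-1})$, by (A.3), (A.4) and independence. At most $K_1+1$ indices $i$ have $j\in A_i\cup\{i\}$, so these contribute $O(n^{-1})$ to the $L^2$ norm of $X^{[j]}-X$.

For any other $i$, the change in $F_{iU}(Y_a,Y_{a'})$ is a second mixed difference at $h_{iU}$. Its directions are $\ell_i(\cdot\,;Y_a)/n$ and $\{\ell_j(\cdot\,;Y_j')-\ell_j\}/n$. Apply (2.3) with $u=p=2$. The factor $\|\phi\|\le M(Y_{a'})$ is independent of the bracket, and $N\ge8$, so the change has $L^2$ norm $O(n^{-2})$.

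Summing over $i$ gives $E(X^{[j]}-X)^2\le Cn^{-2}$. The Efron-Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that $\operatorname{var}X\le\frac12\sum_jE(X^{[j]}-X)^2$, which is at most $C/n$. □

**Proof of Theorem 3.3.** Since $v\ge v_0$ and $J\succeq2\kappa I$, some coordinate of the score has average variance at least $2\kappa v_0/d$. Let $W_i(y)$ be that coordinate of $\dot\ell_i(y)-\mu_i$, and put

$$
\zeta_i=\operatorname{sign}W_i,\qquad\psi_i=\tfrac12\Big(\zeta_i-\int\zeta_i\,dG_i\Big),\qquad a_i=E\{\psi_i(Y_i)\dot\ell_i(Y_i)\}.
$$

Then $|\psi_i|\le1$, $E\psi_i(Y_i)=0$, and the chosen coordinate of $a_i$ is $E|W_i|/2$. Moreover $(EW_i^2)^2\le E|W_i|\,E|W_i|^3\le C\,E|W_i|$. Since $J\preceq CI$, Jensen's inequality gives

$$
\frac1n\sum_ia_i^TJ^{-1}a_i\ge\frac1{Cn}\sum_i(EW_i^2)^4\ge c_0>0. \tag{A.6}
$$

Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and put $G_i^\xi=(1+\varepsilon\xi_i\psi_i)G_i$. The average over $\xi$ of the product law $G^\xi$ is the product law $G$. Therefore

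$$
E_\xi E_{G^\xi}\Psi=E_G\Psi. \tag{A.7}
$$

The target, in contrast, involves $G_i^\xi$ twice. Because

$$
E_\xi\Big[\{1+\varepsilon\xi_i\psi_i(z)\}\prod_j\{1+\varepsilon\xi_j\psi_j(y_j)\}\Big]=1+\varepsilon^2\psi_i(y_i)\psi_i(z),
$$

we have exactly

$$
E_\xi\eta(G^\xi)-\eta(G)=\varepsilon^2\sum_iE_G\{\psi_i(Y_i)\psi_i(Z_i)\ell_i(\widehat\omega;Z_i)\}. \tag{A.8}
$$

Fix $i$, and write $\phi=\ell_i(\cdot\,;Z_i)$, $h_1=n^{-1}\sum_{j\ne i}\ell_j-L$ and $h_2=\ell_i/n$. Then

$$
\ell_i(\widehat\omega;Z_i)=\Phi(\phi,h_1)+\Delta_{h_2}\Phi(\phi,0)+\Delta_{h_1}\Delta_{h_2}\Phi(\phi,0).
$$

The first term does not involve $Y_i$, so it contributes zero to (A.8). By (2.1) and (2.2), the second term is $n^{-1}\dot\ell_i(Z_i)^TJ^{-1}\dot\ell_i(Y_i)$, up to an error of $L^1$ norm $O(n^{-2})$. The third has $L^1$ norm $O(n^{-3/2})$, by (2.3) with $u=2$ and $p=3$, and by (A.3) with $U=\emptyset$.

Thus (A.8) equals

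$$
\varepsilon^2\Big\{\frac1n\sum_ia_i^TJ^{-1}a_i+O(n^{-1/2})\Big\},
$$

which by (A.6) is at least $c_0\varepsilon^2/2$ for $n\ge n_0$. By (A.7), the bias under $G$ exceeds the average bias under $G^\xi$ by this amount. So at least one of these laws has absolute bias at least $c_0\varepsilon^2/4$. □

**Proof of Theorem 3.4.** *Upper bound.* Choose $2R+1$ pairwise disjoint finite subsets of the unit cube, each unisolvent for polynomials of degree at most $s_0$. Generic sets of the right size will do, because the interpolation determinant is a non-zero polynomial in the points.

By continuity, there is $\delta>0$ with the following property. If every point is moved by at most $\delta$, the points remain distinct, the sets remain unisolvent, and their Lagrange basis polynomials remain uniformly bounded on the unit cube.

For large $n$, each $x_i$ lies in a cube of side $K_0\lambda/\delta$ contained in $[0,1]^D$. Rescale the chosen sets to this cube, and replace each point by a nearest design point. At most one of the resulting sets contains $x_i$, so we can keep $2R$ sets that do not. Take these as the $A_{ir}$ and $A'_{ir}$. Let $w_{ij}$ be the value at $x_i$ of the corresponding Lagrange basis polynomial.

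The weights are bounded, and $|x_j-x_i|\le C\lambda$ for $j\in A_i$. Since the design points are $\lambda/K_0$ apart, each $j$ lies in a bounded number of the sets $A_i$. This is therefore a neighbour scheme.

On each set, the weights reproduce the value at $x_i$ of every polynomial of degree at most $s_0$. Expanding $x\mapsto P_x$ about $x_i$ gives

$$
\|G_i-G_{ir}\|_M+\|G_i-G'_{ir}\|_M\le C\lambda^s .
$$

Hence $\varepsilon_n^2\le Cn^{-2s/D}$, and Theorem 3.2 gives the upper bound because $R\ge2s/D$. The same argument applies to every $s'\le s$.

*Lower bound.* Take $G\in\mathcal G_n(s,\Lambda/2,K/2,2\kappa)$ with $v\ge v_0$ and $G_i=P_{x_i}$. Let $\zeta_i$ and $G^\xi$ be as in the previous proof, with $\varepsilon=a\lambda^s$ for a small constant $a\in(0,1]$. That proof uses only $G$ and the laws $G^\xi$, so it suffices to show that every $G^\xi$ belongs to $\mathcal G_n$.

Choose a smooth function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported in the ball of radius $1/(3K_0)$ about $0$. Define

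$$
P_x^\xi=P_x+\varepsilon\sum_i\xi_i\,\chi\Big(\frac{x-x_i}\lambda\Big)\nu_{i,x},
\qquad
\nu_{i,x}=\frac12\Big(\zeta_i-\int\zeta_i\,dP_x\Big)P_x .
$$

The bumps have disjoint supports. So each $P_x^\xi$ is a probability measure, and $P^\xi_{x_i}=G_i^\xi$.

Multiplication by $\zeta_i$ and integration of $\zeta_i$ are linear maps of norm at most one. The product rule therefore bounds the $s$-Hölder norm of $x\mapsto\nu_{i,x}$ by a constant. The $s$-Hölder norm of $\lambda^s\chi\{(\cdot-x_i)/\lambda\}$ is also bounded. At any two points of the cube, at most two summands and their derivatives are non-zero. The whole perturbation thus has norm at most $Ca$, which is at most $\Lambda/2$ for small $a$.

Finally, $G_i^\xi\le2G_i$, so (A1) and (A3) hold with constant $K$. The function $L$ changes by at most $\varepsilon K$ in the norm $\|\cdot\|$. For large $n$, Proposition 2.2(a) then gives (A2) with constant $\kappa$. Hence $G^\xi\in\mathcal G_n$, and the worst-case bias of any statistic is at least a constant times $\varepsilon^2=a^2n^{-2s/D}$. □
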